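# The limits of performance bounds for single-station queueing networks with feedback and changeover times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close an efficiently computable bound can come to the optimal holding cost of a single-station multiclass queueing network with job feedback and changeover times. We study *homogeneous* networks: the $n$ classes share one Poisson arrival rate, exponential service law, exit probability and holding cost, all changeovers take the same fixed time, and routing is doubly stochastic. Our results are: (1) at every fixed traffic intensity, approximating the optimal cost within any constant factor is NP-hard, and under the exponential time hypothesis no polynomial-time algorithm attains the factor $n^{c/\log\log n}$, for some $c>0$; (2) the same limits hold for the design of polling tables; (3) if the routing matrix is symmetric, a conservation law gives a closed-form lower bound, valid under dynamic policies, that is at least $1-2\gamma/D$ times the cost of any cyclic order with exhaustive service. Here $\gamma$ is the exit probability and $D$ is the mean number of external arrivals during a changeover. The hard instances have $D$ of order $\log n$ and $\gamma$ polynomially small in $n$.

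## 1 Introduction

We consider a multiclass queueing network (MQNET) in which one server attends all classes, served jobs may return in another class, and moving between classes takes time. The goal is to minimize the mean number of jobs in the system. Without changeover times the problem was solved by Klimov (1974). Bertsimas and Niño-Mora (1999) initiated the optimization study of the model with both feedback and changeovers. They derived lower bounds from a sequence of relaxations of the performance region, and found the best of those they computed to be within 18% of a simulated policy on four-class examples without feedback. Their work suggests a question: once feedback is present, can any tractable relaxation be guaranteed to come within a bounded factor of the optimum?

Other studies leave this question open. Sidi, Levy and Fuhrmann (1992) analyze the network under a given cyclic order. For systems without feedback, Liu, Nain and Towsley (1992) find optimal policies in the symmetric case, Lan and Olsen (2006) give a fluid bound, and Hu, Dong and Perry (2022) find an asymptotically optimal discipline for a prescribed visit order. Papadimitriou and Tsitsiklis (1999) prove that queueing network control is complete for exponential time, but their theorem concerns exact optimization with many stations.

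We show that the answer is negative unless P = NP, even when the classes differ only through their position in the routing matrix. In particular, all changeover times are equal, so no traveling salesman problem is hidden in them. To our knowledge this is the first inapproximability theorem for the model. We also show that the direction of the feedback matters: under symmetric routing, the flow conservation equations of Bertsimas and Niño-Mora lead to a bound that is within 2% of the optimum throughout the range of changeover times used in the hardness proof.

The reduction reads the server's visits as a word that must contain the route of a job as a subsequence. Two of its ideas come from the shortest common supersequence problem: encoding a covering problem by two-letter strings (Timkovsky (1989)), and enlarging a gap by substituting an instance into itself (Jiang and Li (1995)). Their hardness results do not apply directly. Strings that share a letter keep their own continuations, whereas jobs that share a queue have identically distributed futures. Moreover, routes are random and unbounded, and a dynamic policy observes the jobs. We overcome the first two obstacles by a construction that reduces error probabilities at almost no loss in the gap, and the third by a counting argument.

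The paper is organized as follows. Section 2 describes the model, and Section 3 states the inapproximability theorem. Section 4 develops composition laws for routing structures, which Section 5 uses to amplify a gap. Section 6 converts that gap into performance bounds and completes the proof. Section 7 treats symmetric routing, and Section 8 concludes.

## 2 The model: a homogeneous MQNET with changeover times

There are $n\ge2$ job classes, each with its own queue. We choose the time unit so that the total external arrival rate is one. A *homogeneous network* is specified by numbers $\gamma,\rho\in(0,1)$ and $D>0$, and a doubly stochastic matrix $\boldsymbol R=(r_{ij})$ with zero diagonal:

- External jobs arrive to each class in a Poisson stream of rate $1/n$.
- Service times are exponential with mean $\gamma\rho$.
- A served $i$-job leaves with probability $\gamma$, and becomes a $j$-job with probability $p_{ij}=(1-\gamma)r_{ij}$.
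- The server needs exactly $D$ time units to move between two queues.

All these random elements are independent. Each class has total arrival rate $\lambda=1/(n\gamma)$ and traffic intensity $\rho/n$.

A policy is *admissible* if it is nonanticipative and nonpreemptive, and the system has a stationary version with finite mean queue lengths. It may use the whole history, randomize, and idle at a queue. We work with the stationary version. Let $L_j$ be the number of $j$-jobs, let $|L|=\sum_jL_j$, and write
$$x_j=E[L_j],\qquad x_{ij}=E[L_j\mid\text{an $i$-job is in service}],\qquad Z^0=E\big[|L|\,\big|\,\text{no job is in service}\big].$$

**The performance optimization problem.** The cost of a policy is $Z=E|L|$. We seek its infimum $Z^*$ over admissible policies.

**Equilibrium relations.** We use the flow conservation equations of Bertsimas and Niño-Mora (1999, Theorem 1), which hold under every admissible policy. For a homogeneous network, with $\boldsymbol P=(p_{ij})$ and $\boldsymbol X=(x_{ij})$, they read
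$$-\gamma(\boldsymbol 1\boldsymbol x'+\boldsymbol x\boldsymbol 1')+(\boldsymbol I-\boldsymbol P)'\boldsymbol X+\boldsymbol X'(\boldsymbol I-\boldsymbol P)=(\boldsymbol I-\boldsymbol P)'+(\boldsymbol I-\boldsymbol P).\tag{1}$$
Summing all entries gives $\frac1n\sum_{i,j}x_{ij}=Z+1$. Hence $Z=\rho(Z+1)+(1-\rho)Z^0$, that is,
$$Z=\frac{\rho}{1-\rho}+Z^0.\tag{2}$$
This is a case of the work decomposition law of Boxma (1989).

**Polling tables.** A *polling table* is a finite list of classes that contains every class and has no two cyclically adjacent entries equal. The server follows it periodically, and one traversal is a *cycle*. Service is *exhaustive* if each visit ends as soon as the queue is empty.

**Proposition 1** *A polling table of length $\ell$ with exhaustive service is admissible, and its mean cycle length is $T=\ell D/(1-\rho)$.*

**Proof**

A visit consists of $M/M/1$ busy periods of load $\gamma\rho/n<1$, one for each job found. The queue length vectors $\xi_k$ at the starts of cycles therefore form a multitype branching process with immigration (cf. Resing (1993)). The jobs and the time generated in a cycle by one initial job, or by one changeover, have finite second moments.

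Each service changes the number of jobs by $-\gamma(1-\rho)$ on average, and each initial job is served at least once. Thus
$$E\big[|\xi_{k+1}|\,\big|\,\xi_k\big]\le(1-\gamma(1-\rho))|\xi_k|+\ell D.$$
By the branching property the conditional variance is $O(1+|\xi_k|)$. The empty state is reachable from every state, so Foster's criterion applied to $|\xi|^2$ yields a stationary law with finite second moment. The integral of $|L|$ over a cycle then has finite mean. Finally, the server is busy a fraction $\rho$ of the time, so $T=\rho T+\ell D$. ■

## 3 Limits to the power of relaxations

In this section we state our main result. Fix a rational $\rho\in(0,1)$, and consider polynomial-time algorithms whose input is a homogeneous network with traffic intensity $\rho$ and rational data. We call such an algorithm a *$g$-approximation* if it always performs one of the following tasks:

(i) it computes a number $\underline Z$ with $\underline Z\le Z^*\le g(n)\underline Z$;

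(ii) it lists a polling table that, under some admissible rule for ending visits, has cost at most $g(n)Z^*$.

The exponential time hypothesis (Impagliazzo and Paturi (2001)) implies that 3-SAT with $s$ variables cannot be decided in time $2^{o(s)}$.

**Theorem 1 (Inapproximability)** *There is an absolute constant $c>0$ such that, for every rational $\rho\in(0,1)$, no $g$-approximation exists*

*(a) with $g$ constant, unless P = NP;*

*(b) with $g(n)=2^{(\log n)^{1-\epsilon}}$ for a fixed $\epsilon\in(0,1)$, unless every problem in NP can be solved in quasi-polynomial time;*

*(c) with $g(n)=n^{c/\log\log n}$ for large $n$, unless the exponential time hypothesis fails.*

**Remarks:**

1. The theorem applies to every relaxation of the performance region whose value is computable in polynomial time, whatever auxiliary variables and equilibrium laws it uses.

2. The proof separates networks that have a good exhaustive polling table from networks that have no good admissible policy. The theorem therefore remains true if $Z^*$ is the optimum over any intermediate class, such as the nonidling policies.

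3. The same pair $(\boldsymbol R,\gamma)$ works for all $\rho\in(0,1)$ and all $D\ge160\ln n$. The gap thus persists in heavy traffic and as changeover times grow.

4. Any cyclic order with exhaustive service is within a factor $n/(1-\gamma)$ of optimal (see Section 7).

The next three sections are devoted to the proof.

## 4 Composition laws for routing modules

In this section we set time and congestion aside, and follow a single job under a fixed sequence of visits.

A *module* consists of a finite set of classes, a substochastic matrix $(p_{ij})$ of spectral radius less than one, and an *entry distribution* $(\pi_i)$. We write $q_i=1-\sum_jp_{ij}$ for its exit probabilities. A *route* is the finite sequence of classes taken by this Markov chain. It may start from a given class, or *from the entry*, that is, from a class drawn from $\pi$.

A *word* is a finite sequence of classes. When a word is read from left to right, each letter equal to the job's current class advances the job one step along its route. The word *clears* the route if the job exits, which happens exactly when the route is a subsequence of the word. Otherwise it *strands* the route.

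For positive integers $a$ and $b$, we call a module

- *$(a,f)$-fast* if there is one word of at most $a$ letters that, for every starting class, strands the route with probability at most $f$;
- *$(b,h)$-slow* if every word of fewer than $b$ letters strands the route from the entry with probability at least $h$.

The *substitution* $\mathcal A[\mathcal B]$ replaces each class $i$ of module $\mathcal A$ by a copy of module $\mathcal B$, called *block* $i$. Its classes are the pairs $(i,j)$, its entry distribution is $\pi^{\mathcal A}_i\pi^{\mathcal B}_j$, and its transition probabilities are
$$p_{(i,j),(k,l)}=1\{i=k\}\,p^{\mathcal B}_{jl}+q^{\mathcal B}_j\,p^{\mathcal A}_{ik}\,\pi^{\mathcal B}_l.$$
A route of $\mathcal A[\mathcal B]$ is obtained by drawing an *outer route* in $\mathcal A$ and replacing each of its steps by an independent route of $\mathcal B$, called a *passage*. Every passage after the first starts from the entry of $\mathcal B$.

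We need two elementary modules. The *tandem* $\mathcal T_K$ has the deterministic route $1,2,\dots,K$. The *loop* $\mathcal O$ has a single class, to which the job returns with probability $1/2$.

**Proposition 2 (Composition laws)** *Let $\mathcal A$ and $\mathcal B$ be modules.*

*(a) If $\mathcal A$ is $(a',f')$-fast and $\mathcal B$ is $(a,f)$-fast, then $\mathcal A[\mathcal B]$ is $(a'a,\ f'+a'f)$-fast. If $\mathcal A$ is $(b',h')$-slow and $\mathcal B$ is $(b,h)$-slow, then $\mathcal A[\mathcal B]$ is $(b'b,\ h'-b'(1-h))$-slow.*

*(b) If $\mathcal B$ is $(a,f)$-fast, then $\mathcal T_K[\mathcal B]$ is $(Ka,\ Kf)$-fast. If $\mathcal B$ is $(b,h)$-slow, $0<\eta<1$, and $\eta K$ is an integer, then $\mathcal T_K[\mathcal B]$ is $((1-\eta)Kb,\ 1-e^{-\eta Kh})$-slow.*

*(c) Let $k$ be a positive integer. If $\mathcal B$ is $(a,f)$-fast, then $\mathcal O[\mathcal B]$ is $(ka,\ ((1+f)/2)^k)$-fast. If $\mathcal B$ is $(b,h)$-slow, then $\mathcal O[\mathcal B]$ is $(kb,\ (h/2)^k)$-slow.*

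**Proof**

When proving slowness we extend the given word to an infinite sequence in which every class recurs, so that every passage ends.

(a) In the fast word for $\mathcal A$, replace each letter $i$ by the fast word for $\mathcal B$, written in block $i$. The result clears the route whenever the outer route and all its passages are cleared by their respective words. A cleared outer route has at most $a'$ steps, so a union bound gives the first claim.

Now let $w$ have fewer than $b'b$ letters. For each block, mark its $b$th, $2b$th, $3b$th, … letters in $w$. List the blocks of the marked letters, in order, to obtain a word $v$ over $\mathcal A$. It has fewer than $b'$ letters.

Condition on the outer route $I_1,\dots,I_r$. Call a passage *short* if fewer than $b$ letters of its block are read during it, counting the letter that ends it. Given the earlier passages, this is the event that the next $b-1$ letters of that block clear a fresh route from the entry of $\mathcal B$. Its probability is at most $1-h$.

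Suppose that $w$ clears the route, and that none of the first $r'=\min(r,b')$ passages is short. Each of these passages reads $b$ consecutive letters of its block within $w$, and hence a marked letter. So $I_1,\dots,I_{r'}$ is a subsequence of $v$. This forces $r'<b'$, so $r'=r$ and $v$ clears the outer route. Consequently $w$ clears the route with probability at most $(1-h')+b'(1-h)$.

(b) The first claim follows from (a), since $\mathcal T_K$ is $(K,0)$-fast. If a word has fewer than $(1-\eta)Kb$ letters, then at least $\eta K$ blocks have fewer than $b$ letters in it. For the route to be cleared, the passage through each such block must be a subsequence of that block's letters. The passages are independent, so this has probability at most $(1-h)^{\eta K}\le e^{-\eta Kh}$.

(c) From any class, the fast word for $\mathcal B$ clears the route of $\mathcal O[\mathcal B]$ with probability at least $(1-f)/2$. Repeating it $k$ times and using the Markov property gives the first claim. For the second, each passage takes at least $b$ letters with conditional probability at least $h$, and is followed by another with probability $1/2$. With probability at least $(h/2)^k$ the job therefore needs at least $kb$ letters. ■

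Two further properties will let us turn a module into a homogeneous network. Let $\mu_i$ be the mean length of a route from class $i$, and $\mu$ that of a route from the entry. A module is *balanced* if $\mu_i\le\mu$ for all $i$, and all classes have the same mean number $\nu$ of occurrences in a route from the entry. It is *proper* if $p_{ii}=0$ and $\pi_iq_i=0$ for all $i$. The modules $\mathcal T_K$ and $\mathcal O$ are balanced, and $\mathcal T_2$ is proper.

**Proposition 3** *If $\mathcal A$ and $\mathcal B$ are balanced, so is $\mathcal A[\mathcal B]$. If $\mathcal B$ is proper, so is $\mathcal A[\mathcal B]$.*

**Proof**

Each class $(i,j)$ occurs $\nu^{\mathcal A}\nu^{\mathcal B}$ times on average. The mean route length from $(i,j)$ is $\mu_j^{\mathcal B}+(\mu_i^{\mathcal A}-1)\mu^{\mathcal B}$. This is at most $\mu^{\mathcal A}\mu^{\mathcal B}$, the mean length from the entry.

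If $\mathcal B$ is proper, the diagonal entry $p^{\mathcal B}_{jj}+q_j^{\mathcal B}p^{\mathcal A}_{ii}\pi_j^{\mathcal B}$ vanishes. So does the product $\pi_i^{\mathcal A}\pi_j^{\mathcal B}\cdot q_i^{\mathcal A}q_j^{\mathcal B}$ of the entry and exit probabilities. ■

## 5 Gap amplification

In this section we construct modules for which it is hard to distinguish fast from slow. Throughout,
$$\eta=1/500,\qquad \epsilon_0=10^{-4}.$$

### 5.1 Reducing the error probabilities

Substitution multiplies the gaps $b/a$, but also inflates the error probabilities. The next result restores them. Its two essential features are that the gap shrinks only by the factor $(1-\eta)/(1+\eta)$, and that $K$ does not depend on the module.

**Proposition 4 (Error reduction)** *For every rational $\delta\in(0,1/20]$ there are explicit multiples $t,K$ of $500$, of size $\delta^{-O(1)}$, with the following property. For every module $\mathcal B$, the module $\mathcal B^\sharp=\mathcal T_K[\mathcal O[\mathcal B]]$ is*

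*(a) $((1+\eta)tKa,\ \delta)$-fast if $\mathcal B$ is $(a,\epsilon_0)$-fast;*

*(b) $((1-\eta)tKb,\ 1-\delta)$-slow if $\mathcal B$ is $(b,1-\epsilon_0)$-slow.*

**Proof**

Let
$$t=1000\Big\lceil\log_2\frac{1000}{\delta^2}\Big\rceil,\quad f=\Big(\frac{1+\epsilon_0}2\Big)^{(1+\eta)t},\quad h=\Big(\frac{1-\epsilon_0}2\Big)^{t},\quad K=500\Big\lceil\frac1{\delta h}\Big\rceil.$$
Since $h\ge3^{-t}$, we have $K=\delta^{-O(1)}$. By Proposition 2(c), $\mathcal O[\mathcal B]$ is $((1+\eta)ta,f)$-fast in case (a), and $(tb,h)$-slow in case (b). Moreover,
$$\frac1t\ln\frac fh=-\eta\ln2+(1+\eta)\ln(1+\epsilon_0)-\ln(1-\epsilon_0)<-\frac1{1000},$$
so $f/h\le\delta^2/1000$. It follows that $Kf\le1000f/(\delta h)\le\delta$. Also $e^{-\eta Kh}\le e^{-1/\delta}\le\delta$. Proposition 2(b) now gives both claims. ■

### 5.2 A module with a constant gap

Consider Boolean formulas with $m$ clauses of three literals each. Call a formula *far from satisfiable* if no assignment satisfies more than $0.9m$ clauses. By Håstad (2001), there is a polynomial-time reduction from 3-SAT that maps satisfiable instances to satisfiable formulas, and all others to formulas that are far from satisfiable. By repeating every clause equally often, we may assume that $m\ge10^8$ and that $10$ divides $m$.

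**Proposition 5** *From such a formula one can construct, in polynomial time, a balanced module $\mathcal A$ and integers $a',b'=m^{O(1)}$ with $b'/a'=1.02(1-\eta)$, such that*

*(a) $\mathcal A$ is $(a',\epsilon_0/2)$-fast if the formula is satisfiable;*

*(b) $\mathcal A$ is $(b',1-\epsilon_0/2)$-slow if it is far from satisfiable.*

**Proof**

Form the usual graph on the $N=3m$ literal occurrences. Each clause gives a triangle, and complementary literals in different clauses are joined by a *conflict edge*. The largest size of an independent set equals the largest number of clauses that can be satisfied together.

Give each conflict edge weight $N^{-2}$. Let $\sigma_u\in(1-1/N,1]$ be one minus the total weight of the conflict edges at $u$. In the triangle $\{u,v,z\}$ of a clause, give edge $uv$ weight $(\sigma_u+\sigma_v-\sigma_z)/2$. The weights form a symmetric stochastic matrix $\boldsymbol W$, supported on the edges, in which every edge has weight at least $N^{-2}$.

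Let $\mathcal H$ be the module with matrix $N^{-4}\boldsymbol W$ and uniform entry distribution. It is balanced because $\boldsymbol W$ is doubly stochastic.

Suppose the formula is satisfiable. Take an independent set $I$ of size $m$, with complement $C$. List $C$, then $I$, then $C$ again. This word has $5m$ letters. It contains every vertex, and it contains both $uv$ and $vu$ as subsequences for every edge. It therefore clears all routes of length at most two, and $\mathcal H$ is $(5m,N^{-8})$-fast.

Suppose the formula is far from satisfiable. In a word that contains both $uv$ and $vu$ for every edge, all vertices occur, and those occurring only once form an independent set. Such a word has at least $2N-0.9m=5.1m$ letters. A shorter word misses some ordered edge $uv$, and the route begins with $uv$ with probability at least $N^{-1}N^{-4}N^{-2}$. So $\mathcal H$ is $(5.1m,N^{-7})$-slow.

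Take $K_1=5000N^7$ and
$$\mathcal A=\mathcal T_{K_1}[\mathcal H],\qquad a'=5mK_1,\qquad b'=5.1m(1-\eta)K_1.$$
The two error probabilities in Proposition 2(b) are $5000/N$ and $e^{-10}$, both less than $\epsilon_0/2$. The module is balanced by Proposition 3. ■

### 5.3 Iterating the construction

**Theorem 2 (Gap amplification)** *There is an absolute constant $C$ with the following property. Given a formula as above and an integer $d\ge1$, one can construct in time $m^{O(d)}$ a balanced proper module $\mathcal G$ with $n$ classes, and integers $a,b$, such that*
$$m^d\le n\le m^{Cd},\qquad 2\le a\le b\le m^{Cd},\qquad b/a\ge1.01^d.$$
*The module is $(a,1/20)$-fast if the formula is satisfiable, and $(b,19/20)$-slow if it is far from satisfiable.*

**Proof**

Take $\mathcal A,a',b'$ from Proposition 5. Apply Proposition 4 with $\delta=\epsilon_0/(2b')$, so that $t,K=m^{O(1)}$. Starting from $\mathcal G_0=\mathcal T_2$ and $a_0=b_0=2$, define
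$$\mathcal G_{k+1}=(\mathcal A[\mathcal G_k])^\sharp,\qquad a_{k+1}=(1+\eta)tKa'a_k,\qquad b_{k+1}=(1-\eta)tKb'b_k.$$

We claim that $\mathcal G_k$ is $(a_k,\delta)$-fast in the first case, and $(b_k,1-\delta)$-slow in the second. This is clear for $k=0$. Suppose it holds for $k$. Since $a'\delta\le b'\delta=\epsilon_0/2$, Proposition 2(a) shows that $\mathcal A[\mathcal G_k]$ is $(a'a_k,\epsilon_0)$-fast or $(b'b_k,1-\epsilon_0)$-slow, respectively. Proposition 4 then gives the claim for $k+1$.

Each step multiplies $b_k/a_k$ by
$$1.02\,\frac{(1-\eta)^2}{1+\eta}>1.01,$$
and the number of classes by $KK_1N=m^{O(1)}$. Entry and exit probabilities multiply under substitution, so all probabilities in $\mathcal G_d$ have a common denominator of size $m^{O(d)}$. By Proposition 3, every $\mathcal G_k$ is balanced and proper. Take $\mathcal G=\mathcal G_d$, $a=a_d$ and $b=b_d$. ■

## 6 Performance bounds from visit sequences

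In this section we turn $\mathcal G$ into a homogeneous network and bound its optimal cost. Let $\boldsymbol P^{\mathcal G},\boldsymbol\pi,\boldsymbol q,\nu$ and $\mu=n\nu$ be the parameters of $\mathcal G$. Set
$$\boldsymbol R=\boldsymbol P^{\mathcal G}+\boldsymbol q\boldsymbol\pi',\qquad\gamma=\frac1{40\mu}.\tag{3}$$
The matrix $\boldsymbol R$ is stochastic, and its diagonal vanishes because $\mathcal G$ is proper. Balance gives $\nu\boldsymbol 1'=\boldsymbol\pi'+\nu\boldsymbol 1'\boldsymbol P^{\mathcal G}$. Summing the coordinates yields $\sum_iq_i=1/\nu$, and hence $\boldsymbol 1'\boldsymbol R=\boldsymbol 1'$. Thus (3) defines a homogeneous network for every $\rho$ and $D$.

We may draw the route of each job when it arrives, and hide it from the policy. The job first follows a route of $\mathcal G$ from a uniform class, and then independent routes of $\mathcal G$ from the entry. We call these its *laps*. After each service the sequence is cut, independently, with probability $\gamma$.

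### 6.1 An upper bound from a polling table

**Proposition 6** *If $\mathcal G$ is $(a,1/20)$-fast, $a\ge2$ and $D\ge1$, then some exhaustive polling table has cost $Z\le69aD/(1-\rho)$.*

**Proof**

The fast word contains every class. Delete its immediate repetitions, which are of no use because $\mathcal G$ is proper. If its first and last letters agree, append a different letter. The result is a polling table of length $\ell\le a+1$, with mean cycle length $T=\ell D/(1-\rho)$.

Call a service *terminal* if it ends a lap or is followed by a departure. The mean number of terminal services per cycle is at most
$$\lambda T\sum_i(\gamma+q_i)=T\Big(1+\frac1{\gamma n\nu}\Big)=41T.$$

A job found at the start of a visit is served exactly once during that visit. Hence a job present at the start of a cycle moves just as it does when the word is read. With probability at least $19/20$ it has a terminal service in that cycle. The mean number of jobs at the start of a cycle is therefore at most $\frac{20}{19}\cdot41T<44T$.

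At any time in a cycle, $|L|$ is at most the initial number of jobs plus the external arrivals of the whole cycle. Since the total changeover time per cycle is deterministic, $Z^0\le45T$. By (2),
$$Z\le\frac{1+45(a+1)D}{1-\rho}\le\frac{69aD}{1-\rho}.\qquad■$$

### 6.2 A lower bound for dynamic policies

Suppose that $\mathcal G$ is $(b,19/20)$-slow. By balance, the first two laps have mean total length at most $2\mu$. A cut therefore occurs within them with probability at most $2\gamma\mu=1/20$. If none occurs, the route contains the whole second lap. Hence
$$\text{every word of $b-1$ letters clears an arriving job's route with probability at most }1/10.\tag{4}$$

A dynamic policy chooses its word after observing the jobs. The next result shows that this does not remove the obstruction in (4) when enough jobs arrive per changeover.

**Proposition 7** *Let $b\ge2$ and $D\ge160\ln n$. Let $\mathcal W$ be a set of words of $b-1$ letters, each of which clears an arriving job's route with probability at most $1/10$. If under an admissible policy every $b-1$ consecutive visits spell a word in $\mathcal W$, then*
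$$Z\ge\frac{bD}{96(1-\rho)}.$$

**Proof**

Consider the interval $(-\tau,0]$, where
$$\tau=\frac{(b-1)D}{16(1-\rho)}\ge10(b-1)\ln n>1.$$
Let $J$ be the number of changeovers completed in it. Changeovers occupy at most a fraction $1-\rho$ of the time, so $E[J]\le(b-1)/16$. Thus $P\{J\ge b-1\}\le1/16$.

Let $U$ be the number of external arrivals in the interval. For $w\in\mathcal W$, let $Y_w$ count those whose route is a subsequence of $w$. Then $U$ is Poisson with mean $\tau$, and each $Y_w$ is Poisson with mean at most $\tau/10$. With $Y=\max_{w\in\mathcal W}Y_w$, Jensen's inequality gives
$$E[Y]\le\ln\sum_{w\in\mathcal W}E\big[e^{Y_w}\big]\le(b-1)\ln n+\frac{(e-1)\tau}{10}\le0.28\tau.$$

If $J<b-1$, the visits that meet the interval spell a prefix of some $w\in\mathcal W$. Consecutive services of a job take place in different visits. So every job that both arrives and leaves in the interval is counted by $Y_w$, and $|L(0)|\ge U-Y$. By the Cauchy–Schwarz inequality,
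$$Z\ge E[U]-E\big[U\,1\{J\ge b-1\}\big]-E[Y]\ge\tau-\tfrac14\sqrt{\tau^2+\tau}-0.28\tau\ge\frac\tau3.$$
The result follows since $b-1\ge b/2$. ■

We can now assemble the reduction.

**Proof of Theorem 1.**

Given a formula and an integer $d$, construct the network (3) from the module of Theorem 2, with $D=160\lceil\log_2n\rceil$. Propositions 6 and 7, together with (4), give
$$Z^*\le\frac{69aD}{1-\rho}\ \text{ if the formula is satisfiable},\qquad Z^*\ge\frac{bD}{96(1-\rho)}\ \text{ if it is far from satisfiable}.$$
Suppose that a $g$-approximation exists, and that
$$g(n)<\frac{1.01^d}{69\cdot96}.\tag{5}$$
If it performs task (i), comparing its output with $69aD/(1-\rho)$ distinguishes the two cases.

If it performs task (ii), let $\mathcal W$ consist of the words spelled by $b-1$ consecutive entries of its periodically repeated table. For a satisfiable formula the table has cost less than $bD/(96(1-\rho))$. By Proposition 7, some word in $\mathcal W$ then clears an arriving job's route with probability greater than $1/10$. For a formula far from satisfiable no word does, by (4). There is at most one word for each table entry, and its clearing probability is computed by $b-1$ matrix–vector multiplications.

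With either task we distinguish the two cases in time $m^{O(d)}$. It remains to choose $d$.

(a) If $g$ is constant, a constant $d$ satisfies (5), and the running time is polynomial.

(b) Take $d=\lceil(\log m)^{1/\epsilon}\rceil$. The running time is quasi-polynomial. Also $\log n\le Cd\log m\le Cd^{1+\epsilon}$, so $\log g(n)=O(d^{1-\epsilon^2})$. Hence (5) holds for large $m$.

(c) Start from a 3-SAT instance with $s$ variables, so that $m=s^{O(1)}$, and take $d=\lceil\sqrt s\rceil$. The running time is $2^{O(\sqrt s\log s)}=2^{o(s)}$. We have $d\le\log n=O(d\log s)$, and therefore $\log n/\log\log n=O(d)$. For a sufficiently small absolute constant $c$, (5) holds for all large $s$. ■

## 7 Symmetric routing

In this section we show that the flow conservation equations nearly determine $Z^*$ when $\boldsymbol R$ is symmetric and $D/\gamma$ is large. Bertsimas and Niño-Mora obtain their work decomposition laws by pairing (1) with matrices of rank one. We pair it with $(\boldsymbol I-\boldsymbol P)^{-1}$ instead. This multiplier is the analogue of the energy used by Paterson et al. (2009) and by Florescu, Peres and Rácz (2018) to count moves in deterministic mass transport. Let
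$$\Phi=\frac{(n/\gamma-\rho)D}{2(1-\rho)}.$$

**Theorem 3 (Symmetric routing)** *Consider a homogeneous network with $\boldsymbol R=\boldsymbol R'$.*

*(a) Under any admissible policy, $Z=\sum_i(x_{ii}-1)$.*

*(b) Under any admissible policy, $Z\ge\Phi-n/2$.*

*(c) Every cyclic order of the $n$ classes with exhaustive service has cost $Z_{\rm cyc}=\Phi+\rho/(1-\rho)$, and*
$$\Big(1-\frac{2\gamma}D\Big)Z_{\rm cyc}\le\Phi-\frac n2\le Z^*\le Z_{\rm cyc}.$$

**Proof**

(a) The matrix $\boldsymbol Q=(\boldsymbol I-\boldsymbol P)^{-1}$ is symmetric, and $\boldsymbol Q\boldsymbol 1=\boldsymbol 1/\gamma$. Multiplying (1) by $\boldsymbol Q$ and taking traces gives $-2Z+2\sum_ix_{ii}=2n$.

(b) Let $y_i$ be the frequency of visits to queue $i$. Let $\iota_i$ be the fraction of time the server idles there, and put $\iota=\sum_i\iota_i$. Then $\sum_iy_i=(1-\rho-\iota)/D$.

Write $\tilde\lambda=\lambda-\rho/n^2$. During a visit to queue $i$ only external jobs join it. So jobs join it in the server's absence at rate $\phi_i=\tilde\lambda-\iota_i/n$. If $F_i$ is the number that join during a typical absence, then $y_iE[F_i]=\phi_i$.

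Since services are exponential, a completed $i$-job leaves behind $x_{ii}-1$ jobs of its class on average. By level crossing, this is also the mean number found by a job joining queue $i$. Jobs that join during an $i$-service do so at rate $\rho/n^2$, and find $x_{ii}$ on average. The $k$th job to join during an absence finds at least $k-1$. Hence
$$\lambda(x_{ii}-1)\ge\frac\rho{n^2}x_{ii}+\frac{y_i}2E[F_i(F_i-1)].$$
By Jensen's inequality, $2\tilde\lambda(x_{ii}-1)\ge\phi_i^2/y_i-\phi_i$. Summing over $i$, and using (a), the bound $\phi_i\le\tilde\lambda$ and the Cauchy–Schwarz inequality, we obtain
$$Z\ge\frac{D\,(n\tilde\lambda-\iota/n)^2}{2\tilde\lambda(1-\rho-\iota)}-\frac n2.$$
Finally, $n^2\tilde\lambda=n/\gamma-\rho\ge2(1-\rho)$, so
$$(n\tilde\lambda-\iota/n)^2\ge n^2\tilde\lambda^2-2\tilde\lambda\iota\ge n^2\tilde\lambda^2\,\frac{1-\rho-\iota}{1-\rho}.$$
This proves (b).

(c) The mean cycle length is $T=nD/(1-\rho)$, and each visit lasts $\rho T/n$ on average. At a uniform instant of the $k$th changeover after a visit to queue $i$, the mean time since that visit ended is $(k-1)T/n+D/2$. Averaging over $k=1,\dots,n$, we find that jobs not yet served contribute $(n-\rho)D/(2(1-\rho))$ to $Z^0$.

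Let $\Delta_{ij}$ be the number of changeovers from $i$ to $j$ along the cycle. On average $\lambda Tp_{ij}$ jobs per cycle pass from $i$ to $j$, and each waits through $\Delta_{ij}$ of the $n$ changeovers. Therefore
$$Z^0=\frac D{1-\rho}\Big[\frac{n-\rho}2+\frac{1-\gamma}{n\gamma}\sum_{i\ne j}r_{ij}\Delta_{ij}\Big].\tag{6}$$
Since $\Delta_{ij}+\Delta_{ji}=n$, symmetry makes the sum equal to $n^2/2$. Thus $Z^0=\Phi$, and (2) gives the formula for $Z_{\rm cyc}$. The remaining inequality follows from
$$Z_{\rm cyc}-\Big(\Phi-\frac n2\Big)=\frac n2+\frac\rho{1-\rho}\le\frac n{2(1-\rho)}\le\frac{2\gamma}D\,\Phi.\qquad■$$

**Remarks:**

1. If $D\ge160\ln n$, every cyclic order with exhaustive service is within 2% of optimal, at every load and for every symmetric $\boldsymbol R$. The comparison includes policies that observe all queues and policies that idle.

2. Formula (6) does not use symmetry, and gives $Z^0\le nD/(\gamma(1-\rho))$. Under any admissible policy, jobs are fed back at rate $(1-\gamma)/\gamma$, and each then waits through a full changeover. So $(1-\rho)Z^0\ge(1-\gamma)D/\gamma$. Together with (2), these bounds give the factor $n/(1-\gamma)$ mentioned in Section 3.

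3. For general $\boldsymbol R$, the sum in (6) is $n$ times the weight of the arcs that point backward in the order. Choosing a cyclic order is thus a feedback arc set problem with balanced weights. The related directed feedback vertex set problem is NP-hard to approximate within any constant factor, according to a recent preprint (OpenAI (2026)). Theorem 1 does not rely on that result, and concerns policies that may revisit queues and react to their contents.

## 8 Conclusions

We have shown that adding one common changeover time to Klimov's model rules out polynomial-time performance bounds with a constant-factor guarantee, unless P = NP. Guarantees for the achievable region approach must therefore come from additional structure, and for homogeneous networks symmetric routing provides it. Two questions remain. The first is whether the best attainable factor is subpolynomial in $n$ or a fixed power of $n$. The second is how well one can approximate networks in which a job receives a bounded mean number of services, which our construction does not cover.
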